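\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\EEP}{\mathrm{EEP}}

\begin{document}
\title{The link cost of exact multi-consensus\\ in directed networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many directed unit-weight links must be added or removed so that a network of $N$ single integrators splits into $Q$ prescribed clusters, no two of which merge. Designs that turn the clusters into an external equitable partition need $\Theta(N^2)$ changes in the worst case, for every $2\le Q\le N/2$. We prove that the true worst-case cost is $\Theta(N^2/Q)$ for $2\le Q\le N/\log N$, and $\Theta(N\log\log N)$ for $\varepsilon N\le Q\le N/2$ with $\varepsilon>0$ fixed. Between these ranges our bounds differ by a factor $O(\log N/\log\log N)$. If the in-degrees are at most $\Delta$, then $O(\Delta/Q+\log Q)$ changes per agent suffice on average. The designs are computed in polynomial time and converge at rate at least one. They also apply to identical stabilizable linear agents that are not asymptotically stable, with a gain independent of the network.
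\end{abstract}

\section{Introduction}

A multi-agent system is in multi-consensus when its units separate into groups and each group settles on a value of its own \cite{yu,monaco}. This is the natural target when one network serves several purposes, as for a team of vehicles divided among tasks. The groups are determined by the graph of interactions, so a designer who wants different groups has to change the graph.

Gambuzza and Frasca \cite{gf} formulated the resulting control problem: given a digraph and an arbitrary partition of its nodes, obtain the partition as a multi-consensus by changing few links. Their controllers make the partition an external equitable partition (EEP), with the fewest changes that do so. Two issues remain. First, prescribed clusters may merge: in Example~2 of \cite{gf}, six clusters collapse into three. Second, an EEP is only a means to the goal, and the price of using it is unknown. Here we study the number of changes that is really needed to obtain precisely the prescribed clusters.

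\subsection{Literature review}

The limits of a consensus protocol form the kernel of the Laplacian, which is described in \cite{caughman}. Clusters have been related to EEPs in \cite{monaco} for consensus and in \cite{schaub} for oscillators. Control by modification of a given network is treated in \cite{gf} through EEPs, and in \cite{tomaselli} through spectral blocks, whose nodes have identical connections to the rest of the graph. In \cite{raj} one seeks the nearest weighted Laplacian having the clusters as connected components. Sparse networks with prescribed clusters are built from scratch in \cite{cihan,sharf}. Applied to an existing network, such a design may discard all of its links. To our knowledge, no earlier method guarantees $o(N^2)$ changes for arbitrary digraphs and arbitrary non-merging clusters.

On the combinatorial side, the closest work is that of Bandeira, Ferber and Kwan \cite{bfk}. They show that order $\log\log n$ sign changes are typically needed to make a random sum $\sum_{i\le n}\pm a_i$ with fixed nonzero coefficients hit a given value, and that this many suffice for suitable coefficients. We borrow their idea of arranging coefficients on doubly exponential scales. Their results do not apply directly. In our upper bounds the graph is arbitrary, and the coefficients must be generated by the network itself. In our lower bound the designer chooses the coefficients after seeing the graph.

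\subsection{Statement of contribution}

An EEP imposes $Q-1$ conditions on each agent. With two leaders, asymptotic agreement imposes only one: the limit of the agent must be the average of the limits of its neighbors. We choose the limits so that a few small clusters act as the weights of a balance. Every other agent then meets its condition by a few changes and keeps its remaining links. Both additions and removals are allowed, as in \cite[Sec.~VI]{gf}. The contributions are:

\begin{enumerate}
\item a design with $O(N(\Delta/Q+\log Q))$ changes for every digraph of in-degree at most $\Delta$ and every partition into $Q\ge2$ cells (Theorem~\ref{th:upper});
\item a design with $O(N\log\log N)$ changes for every digraph when $Q\ge\varepsilon N$, with $\varepsilon$ fixed (Theorem~\ref{th:many});
\item lower bounds (Theorems~\ref{th:lower} and~\ref{th:random}) that determine the worst-case cost up to constants for $2\le Q\le N/\log N$ and for $\varepsilon N\le Q\le N/2$, and show that EEP designs exceed it by factors of order $Q$ and $N/\log\log N$, respectively (Theorem~\ref{th:main});
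\item an extension of both designs, and of the first lower bound, to stabilizable linear agents that are not asymptotically stable (Theorem~\ref{th:linear}).
\end{enumerate}

Sec.~\ref{sec:prel} collects preliminary notions and Sec.~\ref{sec:problem} states the problem. The controllers are designed in Sec.~\ref{sec:design} and the lower bounds are proved in Sec.~\ref{sec:lower}. Sec.~\ref{sec:linear} deals with higher-order dynamics, and Sec.~\ref{sec:concl} concludes.

\section{Preliminaries}
\label{sec:prel}

Logarithms are in base two. Implied constants are absolute unless stated otherwise.

\subsection{Graph theory}

A digraph $\mathcal G$ has agents $1,\ldots,N$ and no loops or multiple links. Agent $i$ \emph{listens to} $j$, or has $j$ as a \emph{neighbor}, if there is a link from $j$ to $i$. We write $\mathcal N_i$ for the set of neighbors, whose size is the in-degree. The Laplacian is defined by
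\[
(\mathrm Lh)_i=\sum_{j\in\mathcal N_i}(h_i-h_j).
\]
Its zero eigenvalue is semisimple \cite{caughman}, and the others have positive real part by Gershgorin's theorem. Hence $e^{-\mathrm Lt}$ converges to a projector onto $\ker\mathrm L$.

\subsection{Equitable partitions}

A partition $\pi=\{C_1,\ldots,C_Q\}$ of the agents into nonempty cells is an EEP if, for all $k\ne l$, all agents of $C_k$ have equally many neighbors in $C_l$.

\subsection{Three classical results}

\begin{lemma}[\cite{dsh}]\label{lem:dsh}
Let $z$ be prime and $S\subseteq\mathbb Z/z\mathbb Z$. The sums of three distinct elements of $S$ take at least $\min\{z,3|S|-8\}$ values. In particular, they take all values if $z\ge19$ and $|S|\ge(z-1)/2$.
\end{lemma}

\begin{lemma}[\cite{erdos}]\label{lem:lo}
Let $\xi_l$ be independent and uniform in $\{0,1\}$, and let at least $M$ of the reals $\beta_l$ have modulus at least $1/2$. Then $\sum_l\beta_l\xi_l$ lies in any given half-open interval of length $1/2$ with probability at most $M^{-1/2}$.
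\end{lemma}

\begin{lemma}[{\cite[Theorem 8.4]{schrijver}}]\label{lem:face}
If a finite system of weak linear inequalities in $Q$ real unknowns is feasible, then at most $Q$ of them can be selected so that the corresponding equalities are solvable and all their solutions satisfy the whole system.
\end{lemma}

\section{Problem formulation}
\label{sec:problem}

\emph{Model.} As in \cite{gf}, we consider
\begin{equation}\label{eq:model}
\dot x=-\mathrm Lx+u,\qquad u=-\mathrm L^ux,
\end{equation}
where the signed Laplacian $\mathrm L^u$ adds some missing links and removes some existing ones. Thus $\mathrm L+\mathrm L^u$ is the Laplacian of a new digraph $\mathcal G'$. Each added or removed link counts as one \emph{change}.

\begin{defn}
The system reaches \emph{exact multi-consensus} on $\pi$ if the following holds for all $i,j$: the difference $x_i(t)-x_j(t)$ tends to zero for every initial condition if and only if $i$ and $j$ lie in the same cell.
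\end{defn}

\emph{Problem.} Given $\mathcal G$ and $\pi$ with $Q\ge2$, obtain exact multi-consensus on $\pi$ with few changes.

We denote the least possible number of changes by $\cost(\mathcal G,\pi)$. We write $\cost_\EEP(\mathcal G,\pi)$ for the least number of changes that makes $\pi$ an EEP. The latter is a lower bound for all three designs of \cite{gf}.

\begin{remark}\label{rem:kernel}
Agents $i,j$ agree for every initial condition precisely when $h_i=h_j$ for all $h\in\ker(\mathrm L+\mathrm L^u)$. Under exact multi-consensus, a generic kernel vector therefore has the cells as its level sets, and a generic initial condition gives $Q$ distinct limits. If merging were allowed, $N-1$ additions would always suffice, since letting everybody listen to one agent produces global consensus.
\end{remark}

\emph{Example 1.} Take three cells of even size $n$. Agents $p\in C_1$ and $q\in C_2$ listen to nobody, and the other agents of these cells listen to $p$ and to $q$, respectively. Half of $C_3$ listens to $\{p,q\}$ and the other half to all of $C_1\cup C_2$. The cells converge to $x_p(0)$, $x_q(0)$ and their mean, so $\cost=0$. Pairing the two halves of $C_3$ shows that $\cost_\EEP\ge n(n-1)$. In particular, consensus clusters need not form an EEP. The statement to this effect in \cite[Lemma IV.3]{gf} does not hold for every digraph, and we do not use it.

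\section{Control of exact multi-consensus of single integrators}
\label{sec:design}

\subsection{Building blocks}

We assign distinct values to the cells and let $h_i$ be the value of the cell of $i$. The \emph{imbalance} of agent $i$ is
\[
r_i=\sum_{j\in\mathcal N_i}(h_j-h_i).
\]
A loop contributes nothing to $r_i$. We therefore allow loops during the constructions and erase them at the end.

\begin{defn}
A digraph is in \emph{leader form} for $\pi$ if two agents $p,q$ in different cells, the leaders, have no neighbors, every other agent listens to $p$ or $q$, and the cells have distinct values for which all imbalances vanish.
\end{defn}

\begin{lemma}\label{lem:leader}
A digraph in leader form reaches exact multi-consensus. With $\theta_i=(h_i-h_q)/(h_p-h_q)$ and $x_i^*=\theta_ix_p(0)+(1-\theta_i)x_q(0)$,
\[
\|x(t)-x^*\|_\infty\le e^{-t}\|x(0)-x^*\|_\infty .
\]
The digraph is weakly connected if some agent listens to both leaders.
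\end{lemma}

\emph{Proof:} The vector $x^*$ is an equilibrium, and $x-x^*$ vanishes at the leaders. Elsewhere it evolves by $e^{-\hat{\mathrm L}t}$, where $\hat{\mathrm L}$ is the Laplacian with the rows and columns of the leaders deleted. This matrix has nonpositive off-diagonal entries and row sums at least one. So $e^{-\hat{\mathrm L}t}$ is nonnegative with row sums at most $e^{-t}$. The level sets of $\theta$ are the cells, which gives exactness. The last claim is immediate. $\square$

\begin{remark}\label{rem:scratch}
Leader form can always be reached by rebuilding the network (compare \cite{cihan}). Choose $q\in C_1$ and $p\in C_2$, and let the rest of these cells listen to their own leader. For $k\ge3$, let $C_k$ listen to $q$ and to one agent of $C_{k-1}$, namely $p$ if $k=3$. The values are $0,1,1/2,1/4,\ldots$. If the in-degrees of $\mathcal G$ are at most $\Delta$, this takes at most $N\Delta+2N$ changes. The result is weakly connected for $Q\ge3$.
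\end{remark}

Our designs rebuild only a few cells, whose values are organized as follows. A \emph{ladder} is a finite set $\Lambda$ of positive integers, with maximum $T$, in which each $v\ne T$ has a multiple $nv\in\Lambda$ with $2\le n\le N/4$, where $n\ge3$ unless $nv=T$. We call $n$ the \emph{ratio} of $v$.

\begin{lemma}\label{lem:ladder}
Suppose that at most $Q/2$ \emph{reserved} cells, with at most $N/2$ agents in total, have distinct nonzero integer values. Suppose that these include $\pm v$ for all $v$ in a ladder $\Lambda$, and call the corresponding cells \emph{ladder cells}. Then the remaining \emph{bulk} cells can be given distinct new integer values of modulus at most $Q$ so that:
\begin{enumerate}
\item for each integer $0\le n\le N/4$ there is a set $Y_n$ of $n$ bulk agents whose values sum to zero;
\item the ladder agents can be given neighbors that meet the requirements of leader form, with leaders of values $\pm T$ and in-degrees at most the largest ratio.
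\end{enumerate}
\end{lemma}

\emph{Proof:} Order the bulk cells by size, $s_0\ge s_1\ge\cdots$. Give cell $0$ the value $0$. Give cells $2k-1$ and $2k$ opposite values, whose modulus is the $k$-th positive integer that is not the modulus of a reserved value. These moduli are at most $Q$.

There are $s_0\ge1$ agents of value zero and $s_2+s_4+\cdots$ disjoint pairs of agents with opposite values. They provide zero-sum sets of every size up to $s_0+2(s_2+s_4+\cdots)$. This number is at least $\frac12\sum_ks_k\ge N/4$, proving 1).

For 2), choose a leader in each of the cells $\pm T$, and let the rest of that cell listen to it. Consider an agent of value $\pm v$, where $v$ has ratio $n$. If $nv=T$, it listens to the leader of value $\pm T$ and to $Y_{n-1}$. Otherwise it listens to one agent of value $\pm nv$, to both leaders and to $Y_{n-3}$. In both cases it has $n$ neighbors of total value $\pm nv$, so its imbalance is zero. $\square$

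\subsection{Controller design for arbitrary partitions}

\begin{theorem}\label{th:upper}
Let $\mathcal G$ have in-degrees at most $\Delta\le N$, and let $\pi$ have $Q\ge2$ cells. In polynomial time one can bring $\mathcal G$ to leader form for $\pi$ with
\[
O\big(N(\Delta/Q+\log Q)\big)
\]
changes. The result is weakly connected if $Q\ge3$.
\end{theorem}

\emph{Proof:} By Remark~\ref{rem:scratch} we may assume that $Q$ exceeds a large absolute constant. Replacing $\Delta$ by $\max\{\Delta,Q\}$ changes the bound only by a constant factor, so assume $Q\le\Delta\le N$. Put $b=\Delta/Q+\log Q$. We distinguish two cases:
\begin{itemize}
\item Case I, $\Delta\ge Q^2$: set $U=1$ and $\kappa=Q$.
\item Case II, $\Delta<Q^2$: set $\ell=\lceil\log(2Q^3)\rceil$, $U=2^\ell$ and $\kappa=2\ell$.
\end{itemize}
In both cases $\kappa$ is large, $\kappa=O(b)$ and $\kappa\le\min\{\Delta,N/4\}$. Let $g$ be the least odd integer with $g\ge\Delta/\kappa$. Then $9\le g\le2\Delta/\kappa\le N/4$.

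\emph{Reserved cells.} Call a cell \emph{light} if it has at most $4N/Q$ agents and at most $4N\Delta/Q$ outgoing links. At least $Q/2$ cells are light. Order them by increasing size, call the first $\lfloor Q/4\rfloor$ \emph{small} and the others \emph{large}, and let $\sigma$ be the size of the last small cell.

If $\sigma\ge\sqrt\kappa$, let $\rho$ be the largest power of two not exceeding $\sqrt\kappa$, and take the ladder cells among the large cells. Otherwise let $\rho=2$ and take them among the small cells. Either way, each ladder cell has at least $\rho-1$ agents.

Let $m$ be least with $P:=\rho^m\ge\kappa^3$. Then $m\le7$ in the first alternative and $m=O(\log\kappa)$ in the second, so
\[
H:=m(\rho-1)=O(\sqrt\kappa).
\]
Use the ladder
\[
\Lambda=\{U\rho^a,\ Ug\rho^a:\ 0\le a\le m\},\qquad T=UgP.
\]
Its elements are distinct because $g$ is odd. The ratio of $U\rho^a$ is $g$. The ratio of $Ug\rho^a$ is $\rho^2\le\kappa$ for $a\le m-2$, and $\rho$ for $a=m-1$.

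In Case II we also reserve $\kappa$ further small cells, the \emph{digit cells}, and choose a representative in each. They form $\ell$ pairs. Pair $a$, for $0\le a<\ell$, has lower value $2U+2\cdot2^a$ and upper value $2U+3\cdot2^a$. These values are distinct and lie in $(2U,7U/2]$, which contains no element of $\Lambda$.

Only $O(\log Q)$ light cells are reserved, so Lemma~\ref{lem:ladder} applies. We remove all original links entering or leaving ladder agents and connect these agents as in that lemma. If $\sigma\ge\sqrt\kappa$, there are at most $32$ ladder cells, each costing $O(N\Delta/Q)$. Otherwise there are $O(\sqrt\kappa\log\kappa)$ ladder agents, each costing $O(N)$. The total is $O(Nb)$.

It remains to balance each non-ladder agent $i$. Note that $|h_i|\le\kappa U$ in both cases, and $|h_i|\le4U$ in Case II.

\emph{Step 1: clearing.} Remove the links to $i$ from the digit representatives and from $Y_0\cup\cdots\cup Y_{2H}$. Then add links from both leaders and from the lower representative of each digit pair. This costs $O(\kappa+H^2)=O(\kappa)$. Now
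\[
r_i=w+w'-2h_i,
\]
where $w$ collects the terms $h_j-h_i$ of bulk neighbors and $w'$ those of digit neighbors. If $\nu_i$ is the number of digit neighbors, then
\begin{equation}\label{eq:nu}
\nu_i\le\kappa\sigma,\qquad \sum_i\nu_i\le\kappa(4N\Delta/Q+N).
\end{equation}

\emph{Step 2: rounding.} We arrange that, for some integer $y_2$,
\begin{equation}\label{eq:round}
|w-Ugy_2|\le2\kappa U,\qquad |y_2|<P.
\end{equation}
For a bulk agent in Case II we have $|w|\le2Q\Delta\le U$, so $y_2=0$ works with no change.

For a bulk agent in Case I, or a digit agent in Case II, each nonzero term of $w$ has modulus between $U$ and $2\kappa U$. Let $y_2$ be $w/(Ug)$ rounded toward zero. Then $|y_2|\le2\kappa\Delta/g\le2\kappa^2<P$. Remove, one at a time, links whose terms have the original sign of $w$, until $w$ reaches or passes $Ugy_2$. Removing all of them would bring $w$ to or past zero, so the process stops. It takes at most $g$ removals and yields \eqref{eq:round}.

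The total cost is at most $Ng\le2N\Delta/Q$ in Case I, and at most $(4\kappa N/Q)g\le8N\Delta/Q$ in Case II.

\emph{Step 3: reducing $w'$.} In Case I we have $w'=0$. In Case II we have $|w'|\le4U\nu_i$. While $|w'|>3UP/4$, add a link from an agent of value $\pm UP$, with sign opposite to $w'$, and include its term in $w'$. This term has modulus within $4U$ of $UP$. It therefore either lowers $|w'|$ by at least $UP/2$ or ends the process. The number of links added is at most
\[
8\nu_i/P\le8\sigma/\kappa^2.
\]
If $\sigma\ge\sqrt\kappa$, the ladder cells have at least $\sigma$ agents, which is enough. Otherwise the bound is less than one and no link is needed. By \eqref{eq:nu} the total cost is $O(Nb)$.

\emph{Step 4: exact balancing.} Put $e=r_i-2Hh_i$. In Case II, exchanging the lower representative of pair $a$ for the upper one increases $e$ by $2^a$. Suitable exchanges make $e$ a multiple of $U$ while increasing it by less than $U$. In Case I, $e$ is already a multiple of $U=1$. Write $e=U(y_1+gy_2)$. By \eqref{eq:round} and Step 3,
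\[
|y_1|\le2\kappa+\tfrac34P+(2H+2)\kappa+1<P,
\]
since $H=O(\sqrt\kappa)$ and $P\ge\kappa^3$.

Expand $|y_1|$ and $|y_2|$ in base $\rho$. This gives at most $2H$ agents of total value $-e$, taken from the cells $\pm U\rho^a$ and $\pm Ug\rho^a$ with $a<m$, at most $\rho-1$ from each. Complete them with a set $Y_n$ to exactly $2H$ agents. None of these is currently a neighbor of $i$. Adding them changes $r_i$ by $-e-2Hh_i$, which makes $r_i=0$. This step costs $O(\kappa)$ per agent.

The digraph is now in leader form, and the bulk agents listen to both leaders. The total cost is $O(Nb)$, and every step takes polynomial time. $\square$

\begin{remark}\label{rem:sep}
For large $Q$ the values above are integers of modulus at most $T\le N^5$. The limits of different cells thus differ by at least $|x_p(0)-x_q(0)|/(2N^5)$. Agreement is asymptotic: since $\pi$ need not be an EEP, agents of a cell that start together may separate during the transient.
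\end{remark}

\subsection{Controller design for many clusters}

When the average cell size is bounded, the binary digits can be replaced by $O(\log\log N)$ prime moduli. The difficulty is that the digit cells become too numerous to be rebuilt. We select them with similar in-degrees, so that a few ladder cells can balance them all.

\begin{theorem}\label{th:many}
Fix $0<\varepsilon\le1$. Let $N\ge4$ and let $\pi$ have $Q\ge\max\{2,\varepsilon N\}$ cells. In polynomial time one can bring any digraph to leader form for $\pi$ with $O(N\log\log N)$ changes, where the constant depends only on $\varepsilon$. The result is weakly connected if $Q\ge3$.
\end{theorem}

\emph{Proof:} Constants in this proof may depend on $\varepsilon$. By Remark~\ref{rem:scratch} we may take $N$ large. Put $s=\lceil2/\varepsilon\rceil$ and $\delta=1/(2s+2)\le1/6$. At least $Q/2$ cells have at most $s$ agents, and all reserved cells will be chosen among these.

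\emph{Moduli.} Start from $19$ and, by Bertrand's postulate, follow each prime $z$ by a prime in $(z^2/2,z^2)$. Keep the primes that are at most $N^\delta$. There are $\Theta(\log\log N)$ of them. The largest exceeds $N^{\delta/2}$, and their product is at most its cube.

Repeat each prime $\lceil4/\delta\rceil$ times and list the result as $z_1\ge\cdots\ge z_J$. Set
\[
u_j=z_1\cdots z_{j-1},\qquad U=u_{J+1},\qquad c_j=361\,U/z_j.
\]
Then $J=\Theta(\log\log N)$ and $N^2\le U\le N^{O(1)}$. We also have $z_j^2\le361\,z_{j+1}\cdots z_J$. This is clear for $z_j=19$, and otherwise the next smaller prime occurs at least four times. Hence
\begin{equation}\label{eq:window}
u_j\mid c_j,\qquad u_jz_j\le c_j/z_j,\qquad Q\le c_j/z_j.
\end{equation}

\emph{Digit cells.} Level $j$ consists of $z_j-1$ cells, each with a representative. Their values are those numbers $c_j+u_jy$, $0\le y<z_j$, that are not multiples of $u_{j+1}$. They lie in $[c_j,(1+1/z_j)c_j]$. After division by $u_j$, they give all nonzero residues modulo $z_j$. Divisibility shows that values of different levels are distinct and that none is a multiple of $U$.

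To select these cells, let $g_j=2^{k_j}z_j\in[N/z_j,2N/z_j)$ with $k_j$ an integer, so that $2^{k_j}\ge N^{2/3}$. If agent $i$ has in-degree $d_i$ in $\mathcal G$, put
\[
\alpha_j(i)=\max\{0,\lfloor d_i/g_j\rfloor-2\}\le z_j.
\]
The $j$-\emph{type} of a cell is the set of numbers $\alpha_j(i)$ of its agents. Cells of size at most $s$ have at most $(z_j+1)^s$ types, and $z_j(z_j+1)^s\le2^s\sqrt N=o(Q)$. By the pigeonhole principle we can choose the levels successively so that all cells of level $j$ have the same $j$-type. For each nonzero $\alpha$ in this type, call
\[
\alpha g_jc_j=361\,\alpha\,2^{k_j}U
\]
an \emph{anchor}. There are at most $s$ anchors per level.

\emph{Ladder.} Put $m=\lceil2\log J\rceil$. Let $\Lambda_0$ consist of the anchors and the numbers $2^aU$, $0\le a<m$. All anchors exceed $2^mU$. Let $T$ be the product of $361\cdot2^{\lceil\log N\rceil+1}U$ and of all the numbers $\alpha$ just used, over all levels. These numbers have product at most $U^s$, so $T\le N^{O(1)}$.

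Each $v\in\Lambda_0$ is a proper divisor of $T$, and the prime factors of $T/v$ are at most $N^\delta$. Grouping them greedily gives $T/v=n_1\cdots n_k$ with $k=O(1)$, all factors at most $N^{2/3}$, and all but the last at least $\sqrt N$. Adjoin the partial products $vn_1,vn_1n_2,\ldots$ to $\Lambda_0$. This yields a ladder $\Lambda$ of $O(J)$ multiples of $U$.

Choose the ladder cells and apply Lemma~\ref{lem:ladder}. Rebuilding the ladder agents and removing their original outgoing links costs $O(NJ)$. The reserved agents together with $Y=Y_0\cup\cdots\cup Y_m$ number at most $\sqrt N$. We now balance each non-ladder agent $i$.

\emph{Step 1: clearing.} Remove the links from $Y$ and add links from both leaders, at cost $O(m^2)=O(J)$. If $i$ is a bulk agent, then
\[
|r_i|\le2QN+2Q+\sum_j2sz_jc_j=O(JU).
\]

\emph{Step 2: digit agents.} Let $i$ be in level $j$ and write $\alpha=\alpha_j(i)$. Remove its links from digit agents. It retains between $d_i-\sqrt N$ and $d_i$ bulk neighbors $l$. By \eqref{eq:window}, each satisfies
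\[
(1-1/z_j)c_j\le h_i-h_l\le(1+2/z_j)c_j.
\]
The sum $w\ge0$ of these differences thus obeys $|w/c_j-d_i|\le2g_j$. By the definition of $\alpha$,
\[
0\le w-\alpha g_jc_j\le5g_jc_j.
\]
Remove bulk links until $w\le\alpha g_jc_j$. This takes at most $10g_j$ removals and leaves $w$ within $2c_j$ of $\alpha g_jc_j$. If $\alpha>0$, add a link from an agent whose value is this anchor. Now $|r_i|\le2c_j+3h_i=O(U)$. Each level costs $O(sz_jg_j)=O(N)$ in total.

\emph{Step 3: exact balancing.} Every non-ladder agent now has $|r_i|=O(JU)$ and $|h_i|=O(U)$. If at least half of the representatives of level $j$ are non-neighbors of $i$, call those \emph{available} and put $\eta_j=1$. Otherwise call the representatives that are neighbors available and put $\eta_j=-1$. Initialize
\[
e=r_i-\Big(m+3\sum_j\eta_j\Big)h_i.
\]
For $j=1,\ldots,J$ we maintain that $e$ is a multiple of $u_j$ at the start of stage $j$. By Lemma~\ref{lem:dsh}, three available representatives of level $j$ have a total value $v$ for which $u_{j+1}$ divides $e+\eta_jv$. Add their links if $\eta_j=1$, remove them if $\eta_j=-1$, and replace $e$ by $e+\eta_jv$.

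At the end $r_i=e+mh_i$, the number $e$ is a multiple of $U$, and $|e|=O(JU)<2^mU$. The binary expansion of $|e|/U$ gives at most $m$ agents of values $\pm2^aU$, $a<m$, with total $-e$. Complete them with a set $Y_n$ to exactly $m$ agents. None is currently a neighbor, and adding them makes $r_i=0$.

This step costs $O(J)$ per agent. The total is $O(NJ)$, the bulk agents listen to both leaders, and all steps take polynomial time. $\square$

\section{Optimality of the controllers}
\label{sec:lower}

\subsection{Lower bounds}

The first bound is stated for general eigenvectors, for use in Sec.~\ref{sec:linear}.

\begin{theorem}\label{th:lower}
Let $2\le Q\le N/2$, let $1\le\Delta\le N$ be an integer, and let all $Q$ cells of $\pi$ have at least $\lfloor N/Q\rfloor$ agents. There is a digraph $\mathcal G$ with in-degrees at most $\Delta$ such that
\[
\cost(\mathcal G,\pi)\ge\frac{N\Delta}{4Q},\qquad
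\cost_\EEP(\mathcal G,\pi)\ge\frac{N\Delta}{8}.
\]
Moreover, $N\Delta/(4Q)$ changes are needed to create any nonconstant, possibly complex, Laplacian eigenvector that is constant on each cell.
\end{theorem}

\emph{Proof:} Put $\nu=\lfloor N/(2Q)\rfloor\ge N/(4Q)$ and fix a set $S$ of $\Delta$ agents. In each cell choose $\nu$ disjoint pairs $(i,i')$, and let $i$ listen to $S\setminus\{i\}$. There are no other links.

Let $h$ be an eigenvector of the modified Laplacian as in the statement. Choose two cells whose values are at the maximal distance $D>0$. Take a pair $(i,i')$ from the first and a pair $(j,j')$ from the second. The quantity
\[
(\mathrm Lh)_i-(\mathrm Lh)_{i'}-(\mathrm Lh)_j+(\mathrm Lh)_{j'}
\]
equals $\Delta(h_i-h_j)$ in $\mathcal G$, and vanishes for the modified Laplacian. One change alters it by at most $D$. So at least $\Delta$ of the changed links enter these four agents. There are $\nu$ disjoint such quadruples, which proves the last claim. Remark~\ref{rem:kernel} then gives the bound on $\cost$.

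For a pair $(i,i')$ in a cell $C$, the numbers of neighbors in another cell $C'$ differ by $|S\cap C'|$. An EEP requires all these differences to vanish, and one change alters at most one of them, by one. Hence
\[
\cost_\EEP\ge\nu\sum_C|S\setminus C|=\nu\Delta(Q-1)\ge N\Delta/8.\quad\square
\]

Thus Theorem~\ref{th:upper} has the optimal order whenever $Q\le N/2$ and $\Delta\ge Q\log Q$. The next result shows that the law $N^2/Q$ cannot persist up to $Q=N/2$.

\begin{theorem}\label{th:random}
Let $\pi$ be any partition with $\sqrt N\le Q\le N/2$ cells. Let $\mathcal G$ contain each possible link independently with probability $1/2$. With probability tending to one as $N\to\infty$, uniformly in $\pi$,
\[
\cost(\mathcal G,\pi)=\Omega(N\log\log N).
\]
\end{theorem}

\emph{Proof:} Put $\tau=\lfloor(\log\log N)/100\rfloor$ and $k_j=2^{20^j}$. For large $N$ we have $\tau\ge1$ and $k_{20\tau}\le N^{1/3}$. Suppose that at most $\tau N/10$ changes give exact multi-consensus. Let $h$ be a kernel vector of the new Laplacian whose level sets are the cells.

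Sort the agents by $h$, breaking ties arbitrarily. The \emph{rank} of an agent is its position counted from the nearer end of the list. Call an agent \emph{cheap} if at most $\tau$ changed links enter it. At least $0.9N$ agents are cheap.

\emph{Step 1: a common gap.} For a cheap agent, let $f(j)$ count the changed links that enter it from agents of rank at most $k_j$. Put $\varphi(j)=j-f(j)$. Call an index $0\le j<20\tau$ \emph{good} for the agent if $\varphi(j+1)>\max_{j'\le j}\varphi(j')$.

The function $\varphi$ rises by at most one per step, and $\varphi(20\tau)-\varphi(0)\ge19\tau$. Hence at most $\tau$ indices are not good. At a good index, $\varphi(j)$ is a running maximum and $\varphi(j+1)=\varphi(j)+1$. Therefore
\begin{equation}\label{eq:good}
f(j+1)=f(j),\quad f(j)-f(j')\le j-j'\ \ (j'\le j).
\end{equation}
By averaging, some $j$ with $10\tau\le j<20\tau$ is good for at least $0.81N$ cheap agents. Put $k=k_j$ and $M=k_{j+1}=k^{20}$. Let $R$ consist of those of these agents whose rank exceeds $M$. Then $|R|\ge0.8N$.

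For $i\in R$, let $S_i$ be the set of sources of rank at most $k$ of the changed links entering $i$. List it by decreasing rank. By \eqref{eq:good}, its $a$-th element has rank at most $k_{j-a+1}$ for $a\le j$, and any further elements have rank at most $k_0=2$. Given the $M$ first and $M$ last agents in order, the number of possibilities for $S_i$ is thus at most
\begin{equation}\label{eq:count}
16\prod_{a=1}^j(2k_a+1)\le16\cdot3^jk^{20/19}\le k^2.
\end{equation}

\emph{Step 2: a linear system.} The agents of rank greater than $M$ take at least $Q-2M\ge2$ values. Rescale $h$ so that the largest and smallest of these differ by one. If $l_a$ and $l'_a$ are the $a$-th agents from the top and from the bottom, then
\begin{equation}\label{eq:pairs}
h_{l_a}-h_{l'_a}\ge1,\qquad a=1,\ldots,M.
\end{equation}
Let $\tilde{\mathcal G}$ be obtained from $\mathcal G$ by making only the changes from $S_i$ to $i$, for $i\in R$. By \eqref{eq:good}, the other changes entering $i\in R$ have sources of rank greater than $M$. There are at most $\tau$ of them, and each alters the imbalance by at most one. Therefore
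\begin{equation}\label{eq:rows}
-\tau\le(\tilde{\mathrm L}h)_i\le\tau,\qquad i\in R.
\end{equation}

\emph{Step 3: the system is rarely feasible.} Fix $j$. By \eqref{eq:count}, there are at most $N^{2M}2^Nk^{2N}$ choices of the agents $l_a,l'_a$, the set $R$ and the sets $S_i$. For each fixed choice, $\tilde{\mathcal G}$ is a uniformly random digraph.

Regard \eqref{eq:pairs}--\eqref{eq:rows} as a system in the $Q$ cell values. We use the support-constraint argument familiar from the scenario approach \cite{calafiore}. If the system is feasible, Lemma~\ref{lem:face} gives at most $Q$ constraints whose least-norm solution $h^*$, as equalities, satisfies the whole system. There are at most $2^{M+2N}$ ways to select them. Fix a selection and condition on the at most $Q$ rows of $\tilde{\mathrm L}$ that it involves. This determines $h^*$, and we may assume that $h^*$ exists and satisfies \eqref{eq:pairs}.

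At least $|R|-Q\ge0.3N$ rows $i\in R$ remain, and they are independent. For each of them, $(\tilde{\mathrm L}h^*)_i$ is a sum of independent fair bits with coefficients $h^*_i-h^*_l$. By \eqref{eq:pairs}, each pair $l_a,l'_a$ supplies a coefficient of modulus at least $1/2$. By Lemma~\ref{lem:lo}, the row satisfies \eqref{eq:rows} with probability at most $(4\tau+1)M^{-1/2}\le k^{-9}$.

The total probability for this $j$ is therefore at most
\[
N^{2M}2^{M+3N}k^{2N}k^{-2.7N}\le2^{4N}k^{-0.7N}\le2^{-N}.
\]
Summing over the $10\tau$ values of $j$ shows that $\cost(\mathcal G,\pi)>\tau N/10$ with probability tending to one. $\square$

\subsection{The worst-case cost}

Let $F(N,Q)$ and $F_\EEP(N,Q)$ be the maxima of $\cost$ and $\cost_\EEP$ over all digraphs on $N$ agents and all partitions into $Q$ cells.

\begin{theorem}\label{th:main}
For large $N$ and $2\le Q\le N/2$, we have $N^2/8\le F_\EEP(N,Q)\le N^2$, whereas
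\[
F(N,Q)=\begin{cases}
\Theta(N^2/Q), & Q\le N/\log N,\\[2pt]
\Theta(N\log\log N), & Q\ge\varepsilon N.
\end{cases}
\]
In the second case $\varepsilon>0$ is fixed and the upper constant depends on it. For $N/\log N\le Q\le N/2$, the cost $F(N,Q)$ is $\Omega(N^2/Q+N\log\log N)$ and $O(N\log N)$.
\end{theorem}

\emph{Proof:} Removing all links makes every partition an EEP. The other claims follow from Theorems~\ref{th:upper} and~\ref{th:lower} with $\Delta=N$, and from Theorems~\ref{th:many} and~\ref{th:random}. $\square$

\emph{Example 2.} The gap is typical when the cells are pairs. Let $Q=N/2$ and let $\mathcal G$ be uniformly random. For each ordered pair of distinct cells, the two agents of the first have different numbers of neighbors in the second with probability $5/8$. These events are independent, and each requires its own change. Hence almost every digraph has $\cost_\EEP\ge(5/32-o(1))N^2$. By Theorems~\ref{th:many} and~\ref{th:random}, almost every digraph has $\cost=\Theta(N\log\log N)$.

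\section{Extension to higher-order dynamics}
\label{sec:linear}

Consider identical linear agents on the modified digraph,
\begin{equation}\label{eq:linear}
\dot{\mathbf x}_i=\mathrm A\mathbf x_i+\mathrm{BK}\sum_{j\in\mathcal N_i}(\mathbf x_j-\mathbf x_i).
\end{equation}
This includes the second-order model of \cite{gf}. Exact multi-consensus is defined as before. We use the standard Riccati gain \cite{tuna}.

\begin{theorem}\label{th:linear}
Let $(\mathrm A,\mathrm B)$ be stabilizable, with $\mathrm A$ not Hurwitz.
\begin{enumerate}
\item Let $\mathrm X>0$ solve $\mathrm A^T\mathrm X+\mathrm{XA}-\mathrm{XBB}^T\mathrm X+\mathrm I=0$, and put $\mathrm K=\mathrm B^T\mathrm X$. Then \eqref{eq:linear} reaches exact multi-consensus on every digraph in leader form, in particular on those of Theorems~\ref{th:upper} and~\ref{th:many}.
\item For the instance of Theorem~\ref{th:lower} and any gain $\mathrm K$, at least $N\Delta/(4Q)$ changes are needed to make every cell agree internally, for all initial conditions, without producing global consensus.
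\end{enumerate}
\end{theorem}

\emph{Proof:} 1) The matrix $\hat{\mathrm L}$ in the proof of Lemma~\ref{lem:leader} has eigenvalues with $\operatorname{Re}\lambda\ge1$, by Gershgorin's theorem. For these,
\begin{multline*}
(\mathrm A-\lambda\mathrm{BK})^*\mathrm X+\mathrm X(\mathrm A-\lambda\mathrm{BK})\\
=-\mathrm I-(2\operatorname{Re}\lambda-1)\mathrm{XBB}^T\mathrm X<0.
\end{multline*}
So $\mathrm I\otimes\mathrm A-\hat{\mathrm L}\otimes\mathrm{BK}$ is Hurwitz. The functions
\[
e^{\mathrm At}\big(\theta_i\mathbf x_p(0)+(1-\theta_i)\mathbf x_q(0)\big)
\]
solve \eqref{eq:linear} and coincide with $\mathbf x_i(t)$ at the leaders. Hence $\mathbf x_i(t)$ approaches them for all $i$. They are equal within a cell. Between two cells they differ by a nonzero multiple of $e^{\mathrm At}(\mathbf x_p(0)-\mathbf x_q(0))$, which does not always tend to zero because $\mathrm A$ is not Hurwitz.

2) The dynamics modulo the consensus subspace has the eigenvalues of the matrices $\mathrm A-\lambda\mathrm{BK}$, where $\lambda$ runs over the spectrum of the modified Laplacian with one zero removed. If global consensus fails, one of these matrices has an eigenpair $(\mu,\mathbf v)$ with $\operatorname{Re}\mu\ge0$. The corresponding $\lambda$ has a nonconstant eigenvector $h$, since zero is semisimple. The real and imaginary parts of $e^{\mu t}h\otimes\mathbf v$ solve \eqref{eq:linear}. Agreement within cells therefore forces $h$ to be constant on each cell, and Theorem~\ref{th:lower} applies. $\square$

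\section{Conclusions}
\label{sec:concl}

We have bounded the number of additions and removals of links needed to give a directed network exactly a prescribed set of consensus clusters. In the worst case this number is of order $N^2/Q$ for $2\le Q\le N/\log N$, and of order $N\log\log N$ for $\varepsilon N\le Q\le N/2$ with $\varepsilon$ fixed. Enforcing an EEP costs order $N^2$ throughout these ranges, and does not by itself keep the clusters apart. The saving comes from treating the limit values of the clusters as design variables.

The designs use knowledge of the whole graph, although the resulting protocol is distributed. Their constants have not been optimized, and neighboring cluster values may be polynomially close (Remark~\ref{rem:sep}). The exact order of the cost for $N/\log N\ll Q\ll N$ remains open, as does the trade-off between the number of changes and the separation of the clusters.

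\end{document}
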